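\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\ax}[1]{\textnormal{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Joint Shapley values without linearity or anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint Shapley value assigns an importance to every set of at most $k$ features. Harris, Pymar and Rowat characterized it by five axioms. We prove that uniqueness needs neither linearity nor anonymity. For every $k$, it is the only jointly efficient and jointly symmetric index in which a set's value depends only on that set's marginal contributions. With three or more features, we may also let the value depend on the total being explained. Under uniform continuity, the solutions are then exactly the affine combinations of the joint Shapley value and equal division. A third characterization compares differences between sets; it holds for every $k\ge2$, although it fails for $k=1$. Each of the three axiom systems is independent, and each follows from the original axioms. The first two results hold for any family of feature sets that contains the singletons.
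\end{abstract}

\section{Introduction}

A \emph{game} on the agents $N=\{1,\ldots,n\}$ is a function $v:2^N\to\R$ with $v(\varnothing)=0$. The number $v(S)$ is the worth of coalition $S$, and the value of \citet{shapley} divides $v(N)$ among the agents. We assume $n\ge2$, write $S^c=N\setminus S$, and drop the braces around singletons. In \emph{explainable AI}, the agents are a model's features, and $v(S)$ is the change in its prediction when the features in $S$ are revealed \citep{lundberg}.

\citet{hpr} divide $v(N)$ among all coalitions of size at most $k$, the \emph{order of explanation}. Their Theorem 1 states that, on these coalitions, exactly one index satisfies joint versions of the linearity, null, efficiency, anonymity and symmetry axioms. This is the \emph{joint Shapley value},
\begin{equation}\label{eq:hpr}
\phi^J_T(v)=\sum_{S\subseteq T^c}q_{|S|}\,[v(S\cup T)-v(S)],
\end{equation}
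whose weights solve a recursion depending on $n$ and $k$. We know of no later weakening of these axioms.

Of the five, linearity is the hardest to defend as a property of importance, and it excludes every nonlinear score by assumption. It is also the first step of the proof in \citet{hpr}, as it is for the interaction index of \citet{gr}.

For individual agents there are three well-known ways to avoid it. \citet{young} requires an agent's value to depend only on her marginal contributions. \citet{ch} allow dependence on $v(N)$ as well, through the weak monotonicity of \citet{bfj}. For $n\ne2$ they obtain the convex combinations of the Shapley value and equal division, which were introduced by \citet{joosten}. The undirected form of that axiom, constrained marginality, is studied by \citet{bh}. Finally, \citet{brink} and \citet{casajus} tie differences between agents' values to differences between their contributions.

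These arguments work with the basis of unanimity games. The games in which a given agent is null are spanned by part of that basis. Once both singletons and pairs receive values, no basis has this property for all of them.\footnote{Let $K_T$ be the space of games in which $T$ is null. Such a basis would give $K_{12}\cap(K_1+K_2)=(K_{12}\cap K_1)+(K_{12}\cap K_2)$. The right side is $K_1\cap K_2$. The left side also contains the additive game with weights $1,-1,0,\ldots,0$.} Moreover, joint symmetry applies to far fewer games than ordinary symmetry does, even for two singletons.

We show that all three approaches nevertheless lead to the joint Shapley value. Every axiom in our three uniqueness statements follows from those of \citet{hpr}, so each statement strengthens their theorem. None uses anonymity, which is therefore redundant in the original list. The second approach yields a classification that contains the theorem of \citet{ch}; even for $k=1$, it needs less symmetry and no monotonicity. The third approach works because coalitions overlap, and it fails for $k=1$.

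Section~\ref{se:axioms} sets out the axioms. Section~\ref{se:main} states the results and the steps leading to them. Section~\ref{se:examples} shows that the hypotheses are needed and gives an attribution example. Section~\ref{se:conc} concludes. The appendices contain the proofs and determine exactly which pairs of coalitions the symmetry axiom must compare.

\section{Weakening the joint axioms}\label{se:axioms}

Fix a family $\T$ of non-empty coalitions that contains every singleton. The setting of \citet{hpr} is $\T_k=\{T:1\le|T|\le k\}$. Put
\[
\T(R)=\{T\in\T:T\subseteq R\},\qquad m(R)=|\T(R)|,\qquad M=|\T|.
\]
An \emph{index} $\phi$ assigns a real number $\phi_T(v)$ to each $T\in\T$ and each game $v$. The \emph{profile} of $T$ in $v$ is the vector $D_Tv\in\R^{2^N}$ of its marginal contributions:
\[
D_Tv(S)=\begin{cases}v(S\cup T)-v(S)&\text{if }S\cap T=\varnothing,\\0&\text{otherwise.}\end{cases}
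\]
Below, $T,T'$ range over $\T$ and $v,w$ range over all games. The axioms of \citet{hpr} are:
\begin{description}
\item[JLI] \emph{joint linearity}: each $\phi_T$ is linear.
\item[JNU] \emph{joint null}: if $D_Tv=0$ then $\phi_T(v)=0$.
\item[JEF] \emph{joint efficiency}: $\sum_{T\in\T}\phi_T(v)=v(N)$.
\item[JAN] \emph{joint anonymity} (for $\T=\T_k$): relabelling the agents relabels the values accordingly.
\item[JSY] \emph{joint symmetry}: if $D_Tv=D_{T'}v$ then $\phi_T(v)=\phi_{T'}(v)$.
\end{description}
The premise of \ax{JSY} was originally written as three conditions. They are the equation $D_Tv(S)=D_{T'}v(S)$ for $S$ disjoint from both coalitions, from $T$ only, and from $T'$ only. For singletons $i,j$, the premise reads $v(S\cup i)=v(S\cup j)=v(S\cup\{i,j\})$ for all $S\subseteq\{i,j\}^c$. Ordinary symmetry asks only for the first of these equalities.

We now state, for coalitions, the axioms discussed in the introduction, together with a continuity requirement.
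\begin{description}
\item[JMA] \emph{joint marginality}: if $D_Tv=D_Tw$ then $\phi_T(v)=\phi_T(w)$.
\item[JCM] \emph{joint constrained marginality}: if $D_Tv=D_Tw$ and $v(N)=w(N)$ then $\phi_T(v)=\phi_T(w)$.
\item[JUC] \emph{joint uniform continuity}: for each $\varepsilon>0$ there is $\delta>0$ such that $\|D_Tv-D_Tw\|_\infty\le\delta$ and $|v(N)-w(N)|\le\delta$ imply $|\phi_T(v)-\phi_T(w)|\le\varepsilon$.
\item[JWM] \emph{joint weak monotonicity}: if $D_Tv\ge D_Tw$ in every coordinate and $v(N)\ge w(N)$ then $\phi_T(v)\ge\phi_T(w)$.
\item[JDM] \emph{joint differential marginality}: if $D_Tv-D_{T'}v=D_Tw-D_{T'}w$ then $\phi_T(v)-\phi_{T'}(v)=\phi_T(w)-\phi_{T'}(w)$.
\end{description}

\begin{lemma}\label{L:imp}
\ax{JLI} and \ax{JNU} together imply both \ax{JMA} and \ax{JUC}, each of which implies \ax{JCM}. \ax{JLI} and \ax{JSY} imply \ax{JDM}. \ax{JNU} and \ax{JDM} imply \ax{JSY}. \ax{JEF} and \ax{JWM} imply \ax{JUC}.
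\end{lemma}

\section{Joint Shapley values without linearity}\label{se:main}

Define positive weights on the proper subsets of $N$ by
\begin{equation}\label{eq:q}
q(\varnothing)=\frac1M,\qquad q(S)=\frac1{m(S^c)}\sum_{T\in\T(S)}q(S\setminus T)\quad(\varnothing\ne S\ne N).
\end{equation}
Write $\langle q,x\rangle=\sum_{S\ne N}q(S)x(S)$, and set $\phi^J_T(v)=\langle q,D_Tv\rangle$. For $\T=\T_k$, induction shows that $q(S)$ depends only on $|S|$. Equation \eqref{eq:q} is then the recursion of \citet{hpr}, and $\phi^J$ is their value \eqref{eq:hpr}.

\begin{theorem}\label{T:main}
The index $\phi^J$ is the unique index satisfying any one of the following lists:
\begin{enumerate}
\item[(a)] \ax{JEF}, \ax{JSY} and \ax{JMA};
\item[(b)] \ax{JEF}, \ax{JSY}, \ax{JNU} and \ax{JUC}, provided that $n\ge3$;
\item[(c)] \ax{JEF}, \ax{JNU} and \ax{JDM}, provided that $n\ge3$ and $\T$ contains all pairs.
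\end{enumerate}
\end{theorem}

By Lemma~\ref{L:imp}, part (a) contains the theorem of \citet{hpr} for every $n$ and $k$, with \ax{JAN} deleted. When $k=1$, it is essentially the equal-weights case of a result of \citet{nr}, applied to dual games. For the families $\T_k$, the provisos in (b) and (c) are exact, as Section~\ref{se:examples} shows.

Part (b) comes from a classification that does not use the null axiom. Let $\phi^E_T(v)=v(N)/M$ denote equal division.

\begin{theorem}\label{T:class}
Let $n\ge3$. An index satisfies \ax{JEF}, \ax{JSY} and \ax{JUC} if and only if
\[
\phi=\alpha\phi^J+(1-\alpha)\phi^E
\]
for some $\alpha\in\R$. It satisfies \ax{JEF}, \ax{JSY} and \ax{JWM} if and only if it has this form with $\alpha\in[0,1]$.
\end{theorem}

We now list the steps of the argument; the proofs are in Appendix~\ref{S:proofs}. The first step replaces Young's induction on the game by an induction on the set of agents that a profile involves.

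\begin{prop}\label{P:rigid}
If an index $g$ satisfies \ax{JMA} and \ax{JSY}, and $\sum_{T\in\T}g_T(v)=0$ for all $v$, then $g=0$.
\end{prop}

Applied to $g=\phi-\phi^J$, this gives part (a). For the other parts, let $X_U$ be the space of vectors $x\in\R^{2^N}$ with $x(S)=0$ unless $S\subseteq U$, and let $X=\bigcup_{U\ne N}X_U$. Thus $D_Tv\in X_{T^c}\subseteq X$. Symmetry makes all coalitions use the same scoring function on $X$:

\begin{lemma}\label{L:common}
Let $n\ge3$. If $\phi$ satisfies \ax{JCM} and \ax{JSY}, then there is $F:X\times\R\to\R$ with $\phi_T(v)=F(D_Tv,v(N))$ for all $T\in\T$ and all $v$.
\end{lemma}

Efficiency constrains $F(\cdot,c)$ only through games with $v(N)=c$, so Proposition~\ref{P:rigid} does not apply to it directly. The main step towards Theorem~\ref{T:class} is that these games suffice.

\begin{prop}\label{P:level}
Let $n\ge3$ and $N\notin\T$. Let $F:X\to\R$ be uniformly continuous on each $X_U$ with $U\ne N$. Suppose that, for some $c\in\R$, the sum $\sum_{T\in\T}F(D_Tv)$ is constant on the games with $v(N)=c$. Then $F(x)=\beta\langle q,x\rangle+\beta'$ for some constants $\beta,\beta'$.
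\end{prop}

Under \ax{JDM}, a coalition's value may depend on the whole game. When all pairs receive values, the dependence on other coalitions' contributions collects into a single common term:

\begin{prop}\label{P:shift}
Suppose $\T$ contains all pairs and $\phi$ satisfies \ax{JDM}. Then there is a real function $\ell$ on games such that the index $\phi_T-\ell$ satisfies \ax{JCM}.
\end{prop}

Comparing a singleton with a pair that contains it then produces Cauchy's equation, from which we obtain part (c).

\section{Examples}\label{se:examples}

\subsection{Game theoretical}

Let $\phi^O$ give $v(\{1,\ldots,i\})-v(\{1,\ldots,i-1\})$ to each singleton $i$, and zero to larger coalitions. Let $\phi^Z(v)$ equal $\phi^J(v)$ when $v(N)\ne0$, and zero otherwise.

\begin{table}[h]
\caption{Axioms satisfied by four indices other than $\phi^J$}\label{ta:indep}
\begin{center}
\begin{tabular}{lcccccc}
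\toprule
&JEF&JNU&JSY&JMA&JUC&JDM\\
\midrule
zero index&no&yes&yes&yes&yes&yes\\
$\phi^E$&yes&no&yes&no&yes&yes\\
$\phi^O$&yes&yes&no&yes&yes&no\\
$\phi^Z$&yes&yes&yes&no&no&no\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{prop}\label{P:sharp}
No axiom can be deleted from any list in Theorem~\ref{T:main}, and \ax{JUC} cannot be replaced by \ax{JCM} in part (b). Uniqueness in parts (b) and (c) fails when $n=2$. Uniqueness in part (c) fails for $\T_1$ and every $n\ge2$.
\end{prop}

The last statement is consistent with \citet{brink} and \citet{casajus}. Their axioms apply whenever the two agents are symmetric in $v-w$, while \ax{JDM} applies only when they meet the stricter premise of \ax{JSY}.

\subsection{The AI/ML attribution problem}

An analyst may want to score only meaningful sets of features, such as phrases in a text or connected regions of an image. Such families are not preserved by relabelling, so \ax{JAN} is unavailable. Parts (a) and (b) of Theorem~\ref{T:main} still select one index.

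For example, take three words and the phrases $\T=\{1,2,3,12,23\}$. Then
\[
q(\varnothing)=\tfrac15,\quad q(1)=q(3)=\tfrac1{15},\quad q(2)=\tfrac1{10},\quad q(12)=q(23)=\tfrac{11}{30},\quad q(13)=\tfrac2{15}.
\]
Suppose the prediction is one when at least two words are present, and zero otherwise. Each outer word then receives $\frac16$, the middle word receives $\frac2{15}$, and each two-word phrase receives $\frac4{15}$.

\section{Conclusions}\label{se:conc}

Linearity and anonymity of the joint Shapley value follow from efficiency, symmetry and a limit on the information that a coalition's value may use. Allowing it to use the total as well, in a uniformly continuous way, adds only equal division when $n\ge3$. Like the original theorem, our results impose the axioms on all games. We have not treated smaller domains, such as monotone games.

\appendix

\section{Arrival order interpretation}\label{S:arrival}

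The arrival process of \citet{hpr} extends to $\T$. Start with nobody present. While the set $S$ of agents present is not $N$, admit a uniformly chosen member of $\T(S^c)$. Let $\pi(S)$ be the probability that the process visits $S$. Then $\pi(\varnothing)=1$, and conditioning on the last arrival gives
\[
\pi(S)=\sum_{T\in\T(S)}\frac{\pi(S\setminus T)}{m((S\setminus T)^c)}\qquad(S\ne\varnothing).
\]
Comparison with \eqref{eq:q} shows that $q(S)=\pi(S)/m(S^c)$ for $S\neq N$. Hence $\phi^J_T(v)$ is the expected worth that $T$ adds on arrival, counted as zero if $T$ is never drawn.

\section{Proofs}\label{S:proofs}

We use three kinds of vector in $\R^{2^N}$.
\begin{itemize}
\item $e_S$ is one at $S$ and zero elsewhere. It is a game when $S\ne\varnothing$.
\item $\one_A$ is one at the sets disjoint from $A$ and zero elsewhere. In particular $\one_N=e_\varnothing$.
\item For $A\ne\varnothing$, the game $u_A$ is one at the sets that meet $A$ and zero elsewhere.
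\end{itemize}
We say that $T$ \emph{straddles} $S$ if $T$ meets both $S$ and $S^c$.

\begin{lemma}\label{L:games}
Let $T$ be non-empty.
\begin{enumerate}
\item[(i)] $D_Tu_A$ equals $\one_{T\cup A}$ if $T$ meets $A$, and $0$ otherwise.
\item[(ii)] For $S\ne\varnothing$, the profile $D_Te_S$ equals $e_{S\setminus T}$ if $T\subseteq S$, equals $-e_S$ if $T\subseteq S^c$, and equals $0$ if $T$ straddles $S$.
\item[(iii)] For $U\ne N$ and $x\in X_U$, define the game $w^x(S)=x(\varnothing)-x(S)$. Then $D_Tw^x\in X_{U\setminus T}$. If $T\subseteq U^c$, then $D_Tw^x=x$.
\item[(iv)] Let $\varnothing\ne R\ne N$, $x\in X_{R^c}$ and $c\in\R$. There is a game $v$ with $v(N)=c$ in which every non-empty subset of $R$ has profile $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from the definition of $D_T$. For (iii), let $S\subseteq T^c$. Then $D_Tw^x(S)=x(S)-x(S\cup T)$. Both terms vanish unless $S\subseteq U$, and the second always vanishes if $T\subseteq U^c$. In the latter case $x$ also vanishes on the sets that meet $T$. For (iv), choose $j\notin R$ and take $v=w^x+(c-x(\varnothing))u_j$.
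\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:imp}]
Under \ax{JLI} and \ax{JNU}, the linear map $\phi_T$ vanishes on the kernel of $D_T$. It is therefore a linear function of $D_Tv$, which gives \ax{JMA} and \ax{JUC}. Each of these plainly implies \ax{JCM}. Under \ax{JLI}, applying \ax{JSY} to $v-w$ gives \ax{JDM}. Under \ax{JNU}, applying \ax{JDM} with $w=0$ gives \ax{JSY}.

Now assume \ax{JEF} and \ax{JWM}, and let $v,w$ meet the premise of \ax{JUC} for $T$ and $\delta$. Put $w'=w+\delta\sum_iu_i$. In passing from $w$ to $w'$ no value falls and the total rises by $n\delta$, so $\phi_T(w')\le\phi_T(w)+n\delta$. Also $D_Tw'\ge D_Tv$ and $w'(N)\ge v(N)$, so $\phi_T(v)\le\phi_T(w')$. Exchanging $v$ and $w$, we obtain $|\phi_T(v)-\phi_T(w)|\le n\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:rigid}]
We prove the following for all $U\ne N$, by induction on $|U|$:
\[
g_T(v)=0\quad\text{whenever }T\in\T(U^c)\text{ and }D_Tv\in X_U.
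\]
Take such $T$ and $v$, put $x=D_Tv$, and consider the game $w^x$. If $T'\in\T$ meets $U$, then $D_{T'}w^x\in X_{U\setminus T'}$ by Lemma~\ref{L:games}(iii). The inductive hypothesis for $U\setminus T'$ gives $g_{T'}(w^x)=0$. (There is no such $T'$ when $U=\varnothing$.)

The remaining coalitions form $\T(U^c)$. They all have profile $x$, so by \ax{JSY} they have the same value. These values sum to zero, and hence $g_T(w^x)=0$. By \ax{JMA}, $g_T(v)=0$. This completes the induction. Taking $U=T^c$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}: existence and part (a)]
The index $\phi^J$ applies one linear function to every profile, so it satisfies \ax{JLI}, \ax{JNU} and \ax{JSY}. By Lemma~\ref{L:imp} it satisfies \ax{JMA}, \ax{JUC} and \ax{JDM}. For $\varnothing\ne S\ne N$, Lemma~\ref{L:games}(ii) and \eqref{eq:q} give
\[
\sum_{T\in\T}\phi^J_T(e_S)=\sum_{T\in\T(S)}q(S\setminus T)-m(S^c)q(S)=0.
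\]
Also $\sum_T\phi^J_T(u_N)=Mq(\varnothing)=1$. These games form a basis, so \ax{JEF} holds. If $\phi$ satisfies list (a), then Proposition~\ref{P:rigid} shows that $\phi-\phi^J=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:common}]
By \ax{JCM}, $\phi_i(v)=F_i(D_iv,v(N))$ for a function $F_i$. By Lemma~\ref{L:games}(iv), its domain is all of $X_{N\setminus i}\times\R$. Since $n\ge3$, we may apply the same lemma with $R=\{i,j\}$. Then \ax{JSY} shows that $F_i$ and $F_j$ agree on their common domain $X_{\{i,j\}^c}\times\R$. So the $F_i$ are restrictions of one function $F$ on $X\times\R$.

Given $T\in\T$, $i\in T$ and $v$, choose $w$ with $w(N)=v(N)$ and $D_Tw=D_iw=D_Tv$. For $T\ne N$ this is Lemma~\ref{L:games}(iv), and for $T=N$ we take $w=v(N)u_N$. Then
\[
\phi_T(v)=\phi_T(w)=\phi_i(w)=F(D_Tv,v(N)).\qedhere
\]
\end{proof}

The next proof removes terms from a functional equation by taking finite differences. This is a classical device, familiar from the Darmois--Skitovich theorem \citep[see][]{klr}.

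\begin{proof}[Proof of Proposition~\ref{P:level}]
Put $\Psi(v)=\sum_{T\in\T}F(D_Tv)$ and $H=\{v:v(N)=c\}$. It suffices to show that $\Psi(v)=\beta v(N)+M\beta'$ for all games $v$. Proposition~\ref{P:rigid} then applies to the index $F(D_Tv)-\beta\phi_T^J(v)-\beta'$, and every $x\in X$ is the profile of a singleton in some game.

For a game $z$ and a function $\Phi$ on games, write $\Delta_z\Phi(v)=\Phi(v+z)-\Phi(v)$. These operators commute, and $\Delta_z$ annihilates $v\mapsto F(D_Tv)$ when $D_Tz=0$. We use two elementary facts.
\begin{itemize}
\item A sequence on $\mathbb Z$ whose differences of some order vanish is a polynomial, and so is constant if it is bounded.
\item For fixed $y\in X_U$, the function $x\mapsto F(x+y)-F(x)$ is bounded on $X_U$. To see this, divide $y$ into small equal steps and use uniform continuity.
\end{itemize}
For $\tau\in\R$, $T\in\T$ and $x\in X_{T^c}$, define
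\[
b^\tau_T(x)=F(x+\tau\one_T)-F(x).
\]
In Steps 1 and 2, $\tau$ is fixed and constants may depend on it.

\medskip\noindent\textbf{Step 1: isolating a coalition and its complement.}
Fix $T\in\T$. For $v\in H$ and $s\in\mathbb Z$, let
\[
P_v(s)=F(D_Tv+s\tau\one_T)+F(D_{T^c}v-s\tau\one_{T^c}),
\]
where the second term is omitted if $T^c\notin\T$.

Take $T'\in\T\setminus\{T,T^c\}$; there is at least one, since $M\ge3$. There are $i\in T$ and $j\in T^c$ that lie both inside or both outside $T'$, for otherwise $T'$ would be $T$ or $T^c$. The game $z=\tau(u_i-u_j)$ satisfies
\[
z(N)=0,\qquad D_{T'}z=0,\qquad D_Tz=\tau\one_T,\qquad D_{T^c}z=-\tau\one_{T^c}.
\]
Choose one such game for each $T'$, and call them $z_1,\ldots,z_r$. As $\Psi$ is constant on $H$, the function $\Delta_{z_1}\cdots\Delta_{z_r}\Psi$ vanishes on $H$. Its value at $v+sz_1$ is the $r$th difference of $P_v$ at $s$. Thus $P_v$ is a polynomial.

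For $v,w\in H$, the polynomial $P_v-P_w$ is bounded, and hence constant. So $P_v(1)-P_v(0)$ does not depend on $v\in H$. By Lemma~\ref{L:games}(iv), $D_T$ maps $H$ onto $X_{T^c}$. Therefore $b^\tau_T$ is constant if $T^c\notin\T$. If $T^c\in\T$, we find instead that
\begin{equation}\label{eq:pair}
b^\tau_T(D_Tv)-b^\tau_{T^c}(D_{T^c}v-\tau\one_{T^c})\quad\text{is constant on }H.
\end{equation}

\medskip\noindent\textbf{Step 2: separating the two.}
Suppose $T,T^c\in\T$ and $|T|\ge2$. We claim that $b^\tau_T(x)$ depends only on $x(\varnothing)$.

First let $\varnothing\ne S\subsetneq T^c$. Subtracting $te_S$ from $v\in H$ adds $te_S$ to $D_Tv$. It leaves $v(N)$ unchanged, and also $D_{T^c}v$, because $T^c$ straddles $S$. By \eqref{eq:pair}, $b^\tau_T(x)$ does not depend on $x(S)$.

It remains to treat the coordinate $x(T^c)$. Given $x\in X_{T^c}$ and $t\in\R$, use Lemma~\ref{L:games}(iv) to choose $v\in H$ in which every non-empty subset of $T$ has profile $x$. In $v'=v-te_{T^c}\in H$, all these subsets have profile $x+te_{T^c}$. For $j\in T^c$ put $y_j=\tau(u_T-u_j)$, so that $y_j(N)=0$. Then
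\begin{equation}\label{eq:second}
\Delta_{-te_{T^c}}\prod_{j\in T^c}\Delta_{y_j}\Psi=0\quad\text{on }H.
\end{equation}
The first operator annihilates the term of each coalition that straddles $T^c$. The term of each $T'\subsetneq T^c$ is annihilated by $\Delta_{y_j}$ for $j\in T^c\setminus T'$. This leaves $T^c$ and the $m(T)$ coalitions $T'\in\T(T)$. For these, $D_{T^c}y_j=-\tau\one_{T^c}$ and $D_{T'}y_j=\tau\one_T$. Evaluating \eqref{eq:second} at $v+sy_j$, for any one $j$, shows that
\[
P_{v'}(s)-P_v(s)+(m(T)-1)Q(s)
\]
is a polynomial in $s$, where
\[
Q(s)=F(x+te_{T^c}+s\tau\one_T)-F(x+s\tau\one_T).
\]
Now $P_{v'}-P_v$ is constant, $m(T)>1$, and $Q$ is bounded. Hence $Q$ is constant. The equation $Q(1)=Q(0)$ says that $b^\tau_T(x+te_{T^c})=b^\tau_T(x)$, which proves the claim.

Write $b^\tau_T(x)=\eta^\tau_T(x(\varnothing))$. If also $|T^c|\ge2$, then \eqref{eq:pair} says that $\eta^\tau_T(v(T))-\eta^\tau_{T^c}(v(T^c)-\tau)$ is constant on $H$. The two arguments vary independently, so both functions are constant.

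Let $I=\{i:N\setminus i\in\T\}$. We have shown that $b^\tau_T$ is constant unless $T$ is $i$ or $N\setminus i$ for some $i\in I$. For $i\in I$ we have $|N\setminus i|\ge2$. The claim and \eqref{eq:pair}, with $T=N\setminus i$, give
\begin{equation}\label{eq:except}
b^\tau_{N\setminus i}(x)=\eta^\tau_{N\setminus i}(x(\varnothing)),\qquad
b^\tau_i(y)=\eta^\tau_{N\setminus i}\big(c-\tau-y(N\setminus i)\big)+\text{constant}.
\end{equation}
For the second identity, choose $v\in H$ with $D_iv=y+\tau\one_i$, so that $v(N\setminus i)=c-\tau-y(N\setminus i)$.

\medskip\noindent\textbf{Step 3: reducing the remaining terms to one function.}
For any game $v$ and any $\tau$,
\begin{equation}\label{eq:incr}
\Psi(v+\tau u_1)-\Psi(v)=\sum_{T\in\T:\,1\in T}b^\tau_T(D_Tv).
\end{equation}
When $\tau=c-v(N)$, the game $v+\tau u_1$ lies in $H$. So Step 2 shows that $\Psi(v)$ is determined by $v(N)$ and the worths $v(N\setminus j)$, $j\in N$.

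Put $\gamma(a)=F(ae_\varnothing)$, and fix $i\in I$. Since $n\ge3$, the games $au_N$ and $au_N-a'e_i$ agree on $N$ and on every $N\setminus j$. Hence they have the same $\Psi$. In the first game, every profile is $ae_\varnothing$. In the second, the members of $\T(N\setminus i)$ have profile $ae_\varnothing+a'e_i$, the singleton $i$ has profile $(a-a')e_\varnothing$, and all other profiles are $ae_\varnothing$. Therefore
\[
F(ae_\varnothing+a'e_i)=\kappa_i\gamma(a)-\frac{\gamma(a-a')}{m(N\setminus i)},
\qquad\text{where }\kappa_i=1+\frac1{m(N\setminus i)}.
\]
As $\one_{N\setminus i}=e_\varnothing+e_i$, it follows that
\begin{equation}\label{eq:eta}
\eta^\tau_{N\setminus i}(a)=\kappa_i\,[\gamma(a+\tau)-\gamma(a)].
\end{equation}

\medskip\noindent\textbf{Step 4: the sum is affine.}
Define
\begin{equation}\label{eq:tilde}
\widetilde\Psi(v)=\Psi(v)-\sum_{i\in I}\kappa_i\Big[\gamma\big(v(N\setminus i)\big)-\gamma\big(c-v(N)+v(N\setminus i)\big)\Big].
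\end{equation}
This equals $\Psi$ on $H$. Consider the effect of adding $\tau u_1$ to an arbitrary game $v$. For $i\in I\setminus1$, only the first argument of $\gamma$ in the $i$th bracket changes, and it rises by $\tau$. By \eqref{eq:except} and \eqref{eq:eta}, this cancels the term $T=N\setminus i$ in \eqref{eq:incr}. If $1\in I$, only the second argument in the bracket for $i=1$ changes, and it falls by $\tau$. This cancels the term $T=1$, up to a constant depending on $\tau$. All other terms of \eqref{eq:incr} are independent of $v$.

Thus $\widetilde\Psi(v+\tau u_1)-\widetilde\Psi(v)$ is a function of $\tau$ alone. This function is additive and continuous, hence linear. Since $\widetilde\Psi$ is constant on $H$, it is an affine function of $v(N)$. In particular,
\[
\widetilde\Psi(au_N)=\Big(M-\sum_{i\in I}\kappa_i\Big)\gamma(a)+\gamma(c)\sum_{i\in I}\kappa_i
\]
is affine in $a$. Because $n\ge3$, we have $\kappa_i\le3/2$ and $M\ge n+|I|>3|I|/2$. The coefficient of $\gamma(a)$ is therefore positive, so $\gamma$ is affine. Each bracket in \eqref{eq:tilde} is then a multiple of $v(N)-c$. Hence $\Psi$ is an affine function of $v(N)$, as required.
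\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:class} and Theorem~\ref{T:main}(b)]
Every index $\alpha\phi^J+(1-\alpha)\phi^E$ satisfies \ax{JEF}, \ax{JSY} and \ax{JUC}. Conversely, let $\phi$ satisfy these axioms, and take $F$ from Lemma~\ref{L:common}. By \ax{JUC} and Lemma~\ref{L:games}(iv), $F$ is uniformly continuous on each $X_{N\setminus i}\times\R$.

Fix $c$. If $N\in\T$, its value is $F(ce_\varnothing,c)$ in every game with $v(N)=c$. So by \ax{JEF}, Proposition~\ref{P:level} applies to $F(\cdot,c)$ and the family $\T\setminus\{N\}$. Removing $N$ from the family changes only the initial condition in \eqref{eq:q}, and so only rescales $q$. Hence
\[
F(x,c)=\alpha(c)\langle q,x\rangle+\beta'(c).
\]
For fixed $c,c'$, uniform continuity makes $F(x,c)-F(x,c')$ bounded on $X_{N\setminus1}$. Thus $\alpha(c)$ is a constant $\alpha$. Then \ax{JEF} gives $\beta'(c)=(1-\alpha)c/M$, which proves the first statement.

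By Lemma~\ref{L:imp}, an index satisfying \ax{JEF}, \ax{JSY} and \ax{JWM} also has this form. The weights $q(S)$ are positive, and $D_1v$ and $v(N)$ can be varied independently. So \ax{JWM} holds exactly when $\alpha\ge0$ and $1-\alpha\ge0$.

Finally, agent $2$ is null in $u_1$ and receives $(1-\alpha)/M$ there. Thus \ax{JNU} forces $\alpha=1$, which proves Theorem~\ref{T:main}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:shift}]
We use \ax{JDM} in the following form: adding a game in which $T$ and $T'$ both have zero profile changes $\phi_T$ and $\phi_{T'}$ equally.

Let $\mathcal P=2^N\setminus\{\varnothing,N\}$. Any $S,S'\in\mathcal P$ are straddled by a common pair. Otherwise each $i\in S$ would lie on the same side of $S'$ as each $j\in S^c$, which would put all agents on one side of $S'$.

A \emph{step} moves from a game $v$ to $v+te_S$, where $S\in\mathcal P$ and $t\in\R$. Define its \emph{gain} as $\phi_T(v+te_S)-\phi_T(v)$, for any $T\in\T$ that straddles $S$. By Lemma~\ref{L:games}(ii) and \ax{JDM}, the choice of $T$ does not matter.

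The gains of two consecutive steps can be computed with the same pair $T$, so their sum telescopes. The total gain of a path is therefore unchanged when two consecutive steps are exchanged, or are merged if they use the same $S$. These operations reduce any path to one that uses each $S$ at most once, in a fixed order. Steps with $t=0$ gain nothing. So the total gain depends only on the endpoints. Let $\ell(v)$ be the total gain from $v(N)e_N$ to $v$, and put $\chi_T=\phi_T-\ell$. By construction,
\begin{equation}\label{eq:straddle}
\chi_T(v+te_S)=\chi_T(v)\quad\text{whenever $T$ straddles $S$.}
\end{equation}

Now fix $T\in\T$, and let $z=t(e_S+e_{S\cup T})$ with $\varnothing\ne S\subsetneq T^c$. Choose a pair $T'$ that straddles both $S$ and $S\cup T$. Then $D_Tz=D_{T'}z=0$, so \ax{JDM} and \eqref{eq:straddle} give
\begin{equation}\label{eq:edge}
\chi_T(v+z)-\chi_T(v)=\chi_{T'}(v+z)-\chi_{T'}(v)=0.
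\end{equation}

Finally, let $z$ be any game with $D_Tz=0$ and $z(N)=0$. The sets that $T$ does not straddle are the sets $S$ and $S\cup T$ with $S\subseteq T^c$. We have $z(S)=z(S\cup T)$, and this worth is zero when $S=\varnothing$ or $S=T^c$. So $z$ is a sum of increments of the kinds in \eqref{eq:straddle} and \eqref{eq:edge}. Hence $\chi_T(v+z)=\chi_T(v)$, which is \ax{JCM}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(c)]
Let $\phi$ satisfy list (c), and take $\ell$ from Proposition~\ref{P:shift}. By Lemma~\ref{L:imp}, $\phi$ satisfies \ax{JSY}, and hence so does the index $\phi_T-\ell$. Lemma~\ref{L:common} gives
\[
\phi_T(v)=F(D_Tv,v(N))+\ell(v).
\]
After moving $F(0,v(N))$ into $\ell(v)$, we may assume that $F(0,c)=0$ for all $c$.

Fix $i\ne j$, and let $x\in X_{N\setminus i}$, $y\in X_{\{i,j\}^c}$ and $c\in\R$ be arbitrary. Define a game by setting, for $S\subseteq\{i,j\}^c$,
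\begin{align*}
v(S)&=0,& v(S\cup i)&=x(S),\\
v(S\cup\{i,j\})&=y(S),& v(S\cup j)&=y(S)-x(S\cup j).
\end{align*}
Then $D_iv=x$ and $D_{\{i,j\}}v=y$. Adding a multiple of $u_l$, with $l\notin\{i,j\}$, makes $v(N)=c$ without changing these profiles. So \ax{JDM} shows that $F(x,c)-F(y,c)$ depends only on $x-y$; that is,
\[
F(x,c)-F(y,c)=F(x-y,0).
\]
Taking $y=0$ shows that $F$ does not depend on $c$, and we drop that argument. We are left with
\begin{equation}\label{eq:cauchy}
F(x)=F(x-y)+F(y)\qquad(x\in X_{N\setminus i},\ y\in X_{\{i,j\}^c}).
\end{equation}

For $S\ne N$ put $A_S(t)=F(te_S)$. By \eqref{eq:cauchy}, $A_S$ is additive when $|S|\le n-2$. Every $S\subsetneq N\setminus i$ lies in some $\{i,j\}^c$, so \eqref{eq:cauchy} also lets us remove these coordinates of $x\in X_{N\setminus i}$ one at a time. This gives $F(x)=\sum_{S\ne N}A_S(x(S))$ on $X$.

By \ax{JNU} and $F(0)=0$, the function $\ell$ vanishes on every game in which some member of $\T$ has zero profile. For $\varnothing\ne S\ne N$, the game $-te_S$ is of this kind, because some pair straddles $S$. Applying \ax{JEF} to it gives
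\[
m(S^c)A_S(t)=-\sum_{T\in\T(S)}A_{S\setminus T}(-t)=\sum_{T\in\T(S)}A_{S\setminus T}(t),
\]
where the last equality uses $|S\setminus T|\le n-2$. By \eqref{eq:q} and induction, $A_S=Mq(S)A_\varnothing$.

Next, $\ell(tu_1)=0$ because agent $2$ is null, and every profile in $tu_1$ has entries in $\{0,t\}$. So $\phi_T(tu_1)=MA_\varnothing(t)\,\phi^J_T(u_1)$. Summing over $T$ gives $MA_\varnothing(t)=t$. Thus $F(x)=\langle q,x\rangle$ and $\phi_T=\phi^J_T+\ell$. Both $\phi$ and $\phi^J$ satisfy \ax{JEF}, so $\ell=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:sharp}]
The entries marked ``yes'' in Table~\ref{ta:indep} follow from the definitions and the properties of $\phi^J$. The failures are as follows.
\begin{itemize}
\item The zero index violates \ax{JEF} at $u_N$.
\item For $\phi^E$, agent $2$ has zero profile in both $0$ and $u_1$, but has values $0$ and $1/M$. This violates \ax{JNU} and \ax{JMA}.
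\item The index $\phi^O$ violates \ax{JSY} at $u_N$, and so violates \ax{JDM} by Lemma~\ref{L:imp}.
\item The index $\phi^Z$ vanishes at $u_1-u_2$, where $\phi^J_1>0>\phi^J_2$. It is discontinuous there, so violates \ax{JUC}. Adding $u_2$ to this game shows that it violates \ax{JMA}, and adding $u_N$ shows that it violates \ax{JDM}.
\end{itemize}
The table shows that each list is independent. As $\phi^Z$ satisfies \ax{JCM}, the first sentence of the proposition follows.

Now suppose that $\T=\T_1$ or $n=2$. The vectors $\one_A$, $A\subseteq N$, are linearly independent by triangularity. So each game has a unique expansion $v=\sum_{A\ne\varnothing}\lambda_A(v)u_A$, and $D_iv=\sum_{A\ni i}\lambda_A(v)\one_A$. Put
\[
h(v)=\min\{|\lambda_1(v)|,\,|\lambda_{N\setminus1}(v)|\}.
\]
Modify $\phi^J$ by transferring $h(v)$ from every singleton $j\ne1$ to the singleton $1$. The new index differs from $\phi^J$ and satisfies \ax{JEF}.

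If $D_iv=0$, then $\lambda_A(v)=0$ for all $A\ni i$, so $h(v)=0$. This gives \ax{JNU}. If $D_1z=D_jz$ with $j\ne1$, then $\lambda_A(z)=0$ whenever $A$ contains exactly one of $1,j$, so $h(v+z)=h(v)$. Two singletons other than $1$ make the same transfer. This gives \ax{JDM} between singletons. If $n=2$ and $N\in\T$, then $D_iz=D_Nz$ forces $z$ to be a multiple of $u_N$, so again $h(v+z)=h(v)$. Thus \ax{JDM} holds, and by Lemma~\ref{L:imp} so does \ax{JSY}.

Lastly, when $n=2$ the game $v$ is a linear function of $(D_iv,v(N))$ for either $i$. Since $h$ is Lipschitz, \ax{JUC} holds as well.
\end{proof}

\section{Weak joint symmetry}

Part (a) of Theorem~\ref{T:main} needs symmetry for only a few pairs of coalitions. Given a graph $\Gamma$ with vertex set $\T$, consider:
\begin{description}
\item[WJS] \emph{weak joint symmetry}: if $T,T'$ are adjacent in $\Gamma$ and $D_Tv=D_{T'}v$, then $\phi_T(v)=\phi_{T'}(v)$.
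\end{description}

\begin{prop}
The following are equivalent:
\begin{enumerate}
\item[(i)] for every non-empty $R\subseteq N$, the subgraph of $\Gamma$ induced on $\T(R)$ is connected;
\item[(ii)] $\phi^J$ is the only index satisfying \ax{JEF}, \ax{JMA} and \ax{WJS};
\item[(iii)] $\phi^J$ is the only index satisfying \ax{JEF}, \ax{JLI}, \ax{JNU} and \ax{WJS}.
\end{enumerate}
The least number of edges in such a graph is $\binom n2+M-n$.
\end{prop}

\begin{proof}
The proof of Proposition~\ref{P:rigid} uses symmetry only to equate the values on $\T(U^c)$, in a game where all these coalitions have the same profile. Connectedness suffices for this, so (i) implies (ii). Lemma~\ref{L:imp} shows that (ii) implies (iii).

Suppose (i) fails for $R$, and let $\mathcal C$ be a component of the graph induced on $\T(R)$. Change the process of Appendix~\ref{S:arrival} in one state: when exactly $R^c$ is present, draw the next coalition uniformly from $\mathcal C$. Let $p^T(S)$ be the probability that the new process visits $S$ and then admits $T$, and set
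\[
\phi_T(v)=\sum_{S\subseteq T^c}p^T(S)D_Tv(S).
\]
This index satisfies \ax{JLI} and \ax{JNU}. It satisfies \ax{JEF} because the contributions along each run sum to $v(N)$. If $T,T'$ are adjacent, then $p^T(S)=p^{T'}(S)$ for all $S$ disjoint from both. A profile common to $T$ and $T'$ vanishes at every other $S$, so \ax{WJS} holds. However, take $x=e_{R^c}$ and $T\in\T(R)\setminus\mathcal C$. Then $\phi_T(w^x)=0$, while $\phi^J_T(w^x)=q(R^c)>0$. So (iii) fails.

To count edges, group them by the union $R$ of their endpoints. If $|R|=2$, every edge within $\T(R)$ has union $R$. Condition (i) then requires one such edge, or two if $R\in\T$. If $R\in\T$ and $|R|\ge3$, it requires an edge from $R$ to a proper subset of $R$. This gives at least $\binom n2+M-n$ edges. The bound is attained by joining all pairs of singletons, and joining each larger coalition to one of its own singletons.
\end{proof}

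Thus, assuming linearity would not reduce the symmetry required. With $13$ features and $k=3$, it is enough to compare $442$ of the $70{,}876$ pairs of coalitions.

\end{document}
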